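\documentclass[11pt,reqno]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Sharp Estimates for\\ Multistage Group Partition Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multistage group partition testing, $d$ defectives are found among $n\ge d2^s$ items by splitting every positive pool into disjoint pools in each of $s$ stages. Shao's main theorem states that for $n\ge d(\frac e2d^{2s-3})^s$ the optimal worst-case number of tests is $\lceil ds(n/d)^{1/s}\rceil$ or one more, and that both values occur. We give a short self-contained proof, based on one count of the items and the inequality of arithmetic and geometric means. For $d=1$ the stated upper bound needs a correction: we give a counterexample with $s=20$, and prove the bound when $n\ge(s/4)^s$. The same count determines the optimum exactly throughout Shao's range, which confirms a conjecture of that paper.
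\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and Results Review}

Group testing began with Dorfman's proposal \cite{dorfman} to test pooled samples and then retest the members of each positive pool. The book of Du and Hwang \cite{du} and the survey of Aldridge, Johnson and Scarlett \cite{aldridge} describe the subject. We consider its combinatorial version, in which exactly $d$ of $n$ items are defective and an algorithm is judged by its worst case. In multistage group partition testing (MSGPT) there are $s$ stages, and each stage partitions the pools found positive in the preceding one. The least number of tests for this $(n,d,s)$ problem is denoted by $T_d(n,s)$.

Li \cite{li} showed that repeated even splitting uses at most $ds(n/d)^{1/s}$ tests if rounding is ignored. Tan and Scarlett \cite{tan} use the same scheme when each item can be tested only $s$ times. Damaschke, Sheikh Muhammad and Triesch \cite{damaschke} obtained an asymptotic lower bound with $d-1$ in place of $d$, and Gajpal et al.\ \cite{gajpal} treated one defective by dynamic programming; see the account in \cite[Section~1]{shao}. The closest work is that of Shao, whose main result \cite[Theorem~6]{shao} is the sharp estimate
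\begin{equation}\label{eq:main}
\Bigl\lceil ds\Bigl(\frac nd\Bigr)^{1/s}\Bigr\rceil\le T_d(n,s)\le\Bigl\lceil ds\Bigl(\frac nd\Bigr)^{1/s}\Bigr\rceil+1,
\end{equation}
stated for $n\ge d(\frac e2d^{2s-3})^s$ under the standing assumption $n\ge d2^s$.

The proof in \cite{shao}, the only earlier one known to us, first solves the $(n,1,s)$ and $(n,d,2)$ problems exactly and sets up a minimax recurrence. Its upper bound uses an induction for an auxiliary algorithm, the determination of the worst outcome of an even partition, and Taylor estimates. Its lower bound excludes first stages with few pools, reduces the remaining partitions to a one-parameter family, and minimizes over that family by calculus.

Our proof needs none of these steps, because it never looks for the best first partition. Suppose that an algorithm uses $T$ tests and spends at least $c$ of them inside each of its $d$ largest initial pools. We set $dc$ tests aside and bound the number of items that each of the other $T-dc$ tests can account for. The resulting inequality \eqref{eq:count} holds for every first partition and every $s\ge2$, and the lower bound follows from it directly. For the upper bound we factor $n/d$ so that only one number has to be rounded, and estimate the loss by a quadratic inequality.

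Several ingredients are not new. From \cite{shao} we keep the placement of one defective in each of the largest pools, the product bound for a single defective, the splitting numbers used in Li's scheme, and the examples for sharpness. The quadratic inequality is the device of Diaz and Metcalf \cite{diaz} for inequalities of Kantorovich type. All of these are proved below where they are used.

We obtain \eqref{eq:main} in the whole stated range for $d\ge2$, and its lower bound in the whole range for $d=1$. For $d=1$ the upper bound is false as stated (Remark~\ref{rem:one}). We prove it for $n\ge(s/4)^s$, a weaker condition than the one that the argument of \cite{shao} requires. As a by-product we find $T_d(n,s)$ exactly in the whole stated range, as conjectured in \cite[Section~5]{shao}.

Section~2 fixes the model and proves two short lemmas. Section~3 proves the main theorem. Section~4 gives the exact value, and Section~5 concludes. The appendices contain the proof of the exact value and a check on a convention of the model; Sections~2 and~3 do not depend on them.

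%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and Notations}

We use the model that underlies the recurrences of \cite{shao}.
\begin{enumerate}
\item Exactly $d\ge1$ of the $n$ items are defective, and $n\ge d2^s$. A pool tests positive if and only if it contains a defective.
\item The whole set is the positive pool of stage $0$. In each stage $k=1,\dots,s$, every positive pool of stage $k-1$ is divided into at least two parts, and all parts are tested. The divisions may depend on all answers from earlier stages.
\item Every positive pool of stage $s$ must be a single item. In particular, $T_d(n,1)=n$.
\item A division is \emph{even} if the sizes of its parts differ by at most one. So that an even division is always possible, we allow empty parts and charge a test for each. Forbidding them does not affect Theorems~\ref{thm:main} and~\ref{thm:exact}; see Appendix~\ref{app:empty}.
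\end{enumerate}
Throughout, we write
\[
x=\Bigl(\frac nd\Bigr)^{1/s}\ge2,\qquad L=dsx,\qquad r=s-1,
\]
and AM--GM stands for the inequality of arithmetic and geometric means.

\begin{lemma}\label{lem:adv}
Let $s\ge2$, and consider an algorithm that always uses at most $T$ tests. Let $t_1\ge\dots\ge t_m$ be the sizes of its nonempty pools in stage $1$, and put $t_i=0$ for $i>m$. There are nonnegative integers $a_{ik}$ such that
\[
t_i\le\prod_{k=2}^s a_{ik}\quad(1\le i\le d),\qquad m+\sum_{i=1}^d\sum_{k=2}^s a_{ik}\le T.
\]
\end{lemma}

\begin{proof}
For $m<i\le d$ take $a_{ik}=0$. For $i\le\min\{d,m\}$ put mark $i$ on the $i$-th pool, and choose $d$ defectives so that every marked pool contains one. When stage $k$ divides the pool with mark $i$, let $a_{ik}$ be the number of parts, and pass the mark to a largest part. If that part has no defective, move one into it from another of these parts. No earlier answer changes, since each earlier pool either contains the divided pool or is disjoint from it.

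For the final defective set, the algorithm performs all the tests just counted. The pool with mark $i$ shrinks by a factor of at most $a_{ik}$ in stage $k$ and ends as a single item, so $t_i\le\prod_k a_{ik}$.
\end{proof}

\begin{lemma}\label{lem:mean}
If $t>0$ and $b_1,\dots,b_s\in[t,t+1]$ have geometric mean $x$, then $\sum_k b_k\le sx+\frac{s}{4x}$.
\end{lemma}

\begin{proof}
The inequality $(b_k-t)(t+1-b_k)\ge0$ says that $b_k\le2t+1-t(t+1)/b_k$. By AM--GM the average of the numbers $1/b_k$ is at least $1/x$. Hence
\[
\frac1s\sum_k b_k\le2t+1-\frac{t(t+1)}x=x+\frac{(x-t)(t+1-x)}x\le x+\frac1{4x}.\qedhere
\]
\end{proof}

Finally we recall Li's scheme \cite{li}. Take integers $a_1,\dots,a_s\ge2$ with product at least $n$, and in stage $k$ divide each positive pool evenly into $a_k$ parts. The pools of stage $k$ have at most $a_{k+1}\cdots a_s$ items, so those of stage $s$ have at most one. No stage has more than $d$ positive pools, and therefore
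\begin{equation}\label{eq:li}
T_d(n,s)\le a_1+d(a_2+\dots+a_s).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimates of \texorpdfstring{$T_d(n,s)$}{Td(n,s)}}

\subsection{Estimate of the Upper Bound}

Algorithm~\ref{alg} chooses the numbers $a_k$. Its second step does stop, because the product grows continuously from $t^s\le n/d$ to $(t+1)^s>n/d$.

\begin{algorithm}[H]
\caption{}\label{alg}
\begin{algorithmic}
\STATE step 1: Start with $s$ numbers equal to $t=\lfloor x\rfloor$.
\STATE step 2: Raise them continuously to $t+1$, one after another, and stop when their product equals $n/d$.
\STATE step 3: At most one of them is now not an integer. Label them $b_1,\dots,b_s$ so that $b_2,\dots,b_s$ are integers.
\STATE step 4: Run Li's scheme with $a_1=\lceil db_1\rceil$ and $a_k=b_k$ for $k\ge2$.
\end{algorithmic}
\end{algorithm}

Put $M_d(n,s)=\lceil d(b_1+\dots+b_s)\rceil$.

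\begin{theorem}\label{thm:upper}
For all $n\ge d2^s$,
\[
T_d(n,s)\le M_d(n,s)\le\Bigl\lceil L+\frac{ds}{4x}\Bigr\rceil.
\]
In particular, $T_d(n,s)\le\lceil L\rceil+1$ if $x\ge ds/4$.
\end{theorem}

\begin{proof}
We have $a_1\cdots a_s\ge db_1\cdots b_s=n$, and the right side of \eqref{eq:li} equals $M_d(n,s)$. The second inequality follows from Lemma~\ref{lem:mean}.
\end{proof}

\subsection{Estimate of the Lower Bound}

\begin{theorem}\label{thm:lower}
Let $s\ge2$ and $n\ge d2^s$. If $d=1$ or $x\ge erd^{r-1}$, then $T_d(n,s)\ge L$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:adv} to an optimal algorithm, with $T=T_d(n,s)$, and put
\[
c_i=\sum_{k=2}^s a_{ik},\qquad c=\min_{i\le d}c_i,\qquad E=\sum_{i=1}^d(c_i-c).
\]
On $[0,T]$ the function $p(u)=(u/r)^r$ has slope at most $\Delta=(T/r)^{r-1}$. For $i\le d$, AM--GM therefore gives
\[
t_i\le p(c_i)\le p(c)+(c_i-c)\Delta.
\]
For $i>d$ we have $t_i\le\min\{t_1,\dots,t_d\}\le p(c)$. Adding the sizes of the $m$ pools, we obtain
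\begin{equation}\label{eq:count}
n\le m\,p(c)+E\Delta,\qquad\text{where}\quad m+E\le T-dc.
\end{equation}

If $E=0$ or $\Delta\le p(c)$, then $n\le(T-dc)p(c)$. By AM--GM,
\[
x^s=\frac nd\le\Bigl(\frac Td-c\Bigr)\Bigl(\frac cr\Bigr)^r\le\Bigl(\frac T{ds}\Bigr)^s,
\]
that is, $T\ge L$.

Otherwise $E>0$, so $d\ge2$, and \eqref{eq:count} gives $n\le T\Delta=r(T/r)^r$. By the hypothesis, $n=dx^{r+1}\ge er(dx)^r$ and $dx\ge2er$. Hence
\begin{equation}\label{eq:waste}
T\ge re^{1/r}dx\ge\Bigl(r+1+\frac1{2r}\Bigr)dx=L+\frac{dx}{2r}>L+2.
\end{equation}
Thus $T\ge L$ in both cases.
\end{proof}

\subsection{The Sharp Estimate}

\begin{theorem}[Shao's theorem, corrected for $d=1$]\label{thm:main}
Let $n\ge d2^s$ and $n\ge d(\frac e2d^{2s-3})^s$. Then
\[
\Bigl\lceil ds\Bigl(\frac nd\Bigr)^{1/s}\Bigr\rceil\le T_d(n,s)\le\Bigl\lceil ds\Bigl(\frac nd\Bigr)^{1/s}\Bigr\rceil+1,
\]
where for the upper bound with $d=1$ we also assume $n\ge(s/4)^s$. Both bounds are attained for arbitrarily large $n$: the lower one for every $(d,s)$, and the upper one for $(d,s)=(1,3)$.
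\end{theorem}

\begin{proof}
If $s=1$, then $T_d(n,1)=n=L$. Let $s\ge2$. For $d=1$, Theorems~\ref{thm:upper} and~\ref{thm:lower} apply directly. For $d\ge2$ we have $d^r\ge dr\ge2r$, so the hypothesis $x\ge\frac e2d^{r}d^{r-1}$ gives
\begin{equation}\label{eq:range}
x\ge\max\bigl\{ds/4,\ erd^{r-1}\bigr\},
\end{equation}
and the two theorems apply again. Since $T_d(n,s)$ is an integer, both bounds follow.

If $n=dt^s$ with $t$ an integer, then every $b_k$ equals $t$. So $M_d(n,s)=L$, and the lower bound is attained.

When $d=1$, Lemma~\ref{lem:adv} gives $n\le mt_1\le ma_{12}\cdots a_{1s}$, a product of $s$ positive integers with sum at most $T_1(n,s)$. For a given sum, such a product is largest when its factors differ by at most one. Thus for $n=t(t+1)^2+1$ we have $T_1(n,3)\ge3t+3$. If $t\ge3$, then $(3t+2)^3-27n=9t-19>0$, so $\lceil L\rceil\le3t+2$ and the upper bound is attained.
\end{proof}

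\begin{remark}\label{rem:one}
The extra condition for $d=1$ is automatic when $s\le8$, but it cannot be omitted in general. Take $s=20$ and $n=6^{10}+1$, which satisfy the other hypotheses. Twenty positive integers with sum at most $50$ have product at most $2^{10}3^{10}<n$. Hence $T_1(n,20)\ge51$, in agreement with the exact formula of \cite[Theorem~1]{shao}. But $(49/20)^{20}=6.0025^{10}>n$, so $\lceil L\rceil+1\le50$. The upper bound in \cite{shao} comes from Theorem~4 there, which for $d=1$ assumes $n\ge\lceil s/2\rceil^s$. Our range contains that one.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact Solution of \texorpdfstring{$T_d(n,s)$}{Td(n,s)} for Large \texorpdfstring{$n$}{n}}

The proof of Theorem~\ref{thm:lower} did not use that the $a_{ik}$ are integers. Using this closes the gap between the two bounds.

\begin{theorem}\label{thm:exact}
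Let $s\ge2$ and $n\ge d2^s$. Suppose that $d=1$ or that \eqref{eq:range} holds, as is the case whenever $n\ge d(\frac e2d^{2s-3})^s$. Then $T_d(n,s)=M_d(n,s)$, and Algorithm~\ref{alg} is optimal.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:exact}.
\end{proof}

To make the value explicit, suppose that integers $t\ge2$, $0\le i<s$ and $0\le j<d$ satisfy
\[
(dt+j)t^{s-i-1}(t+1)^i<n\le(dt+j+1)t^{s-i-1}(t+1)^i.
\]
We may take $i$ of the numbers $b_2,\dots,b_s$ equal to $t+1$ and the rest equal to $t$. Then $\lceil db_1\rceil=dt+j+1$, so
\[
M_d(n,s)=dst+di+j+1.
\]
This is the number of tests given in \cite{shao} for its Algorithm~3, which is shown there to be optimal for $d=1$ and for $s=2$. Theorem~\ref{thm:exact} confirms the conjecture that it is optimal whenever $n\ge d(\frac e2d^{2s-3})^s$. It also extends the sharpness statement.

\begin{corollary}
For every $d\ge1$ and $s\ge3$, the upper bound in \eqref{eq:main} is attained for infinitely many $n$.
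\end{corollary}

\begin{proof}
Let $n=dt^{s-1}(t+1)+1$ with $t$ a large integer. Then
\[
\Bigl(t+\frac1s\Bigr)^s\ge t^s+t^{s-1}+\frac{s-1}{2s}t^{s-2}\ge\frac nd,
\]
so $\lceil L\rceil\le d(st+1)$. Since $n/d>t^{s-1}(t+1)$, Algorithm~\ref{alg} has $\sum_k b_k>st+1$. Theorem~\ref{thm:exact} gives $T_d(n,s)\ge d(st+1)+1\ge\lceil L\rceil+1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Discussions}

The sharp estimate for the MSGPT problem follows from Li's scheme, the count \eqref{eq:count}, and elementary inequalities between means. For $d,s\ge2$, both the estimate and the equality $T_d(n,s)=M_d(n,s)$ hold as soon as
\[
\Bigl(\frac nd\Bigr)^{1/s}\ge\max\Bigl\{\frac{ds}4,\ e(s-1)d^{s-2}\Bigr\},
\]
a range that contains the one in \cite{shao}.

This threshold still grows exponentially with $s$, because we bound the slope of $p$ on the whole interval $[0,T]$ and follow only one defective in each initial pool. An adversary that follows several defectives in a large pool might lower it. We leave open the smallest $n$ from which Algorithm~\ref{alg} is optimal.

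%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\begin{proof}
Keep the notation of the proof of Theorem~\ref{thm:lower}. By Theorem~\ref{thm:upper}, it suffices to show that $T\ge d\sum_k b_k$.

For an integer $u\ge0$, let $P(u)$ be the largest product of $r$ nonnegative integers with sum $u$. If $1\le u\le T$, lower the largest factor of such a product by one. The product drops by the product of the other $r-1$ factors, which is at most $(u/r)^{r-1}$ by AM--GM. Hence $P(u)-P(u-1)\le\Delta$. Lemma~\ref{lem:adv} now gives $t_i\le P(c_i)\le P(c)+(c_i-c)\Delta$ for $i\le d$, and $t_i\le P(c)$ for $i>d$. Adding these inequalities as before,
\[
n\le mP(c)+E\Delta,\qquad m+E\le T-dc.
\]

Suppose that $E>0$ and $\Delta>P(c)$. Then $d\ge2$ and $n\le T\Delta$, so $T>L+2$ as in \eqref{eq:waste}. This contradicts Theorem~\ref{thm:upper}, since $x\ge ds/4$. Therefore
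\[
\frac nd\le\Bigl(\frac Td-c\Bigr)P(c).
\]
The right side is a product of $s$ positive numbers $y_1,\dots,y_s$ with sum $T/d$, of which at most one is not an integer.

While two of the $y_k$ differ by more than one, move a unit from the larger to the smaller. This strictly increases the product and preserves positivity, the sum and the fractional parts. Only finitely many tuples can occur, so the process stops. The $y_k$ then lie between two consecutive integers, with at most one of them strictly between.

A tuple of this kind is determined up to order by its sum, and none of its sorted entries decreases when the sum increases. The tuple $(b_k)$ is of the same kind. So $\sum_k y_k<\sum_k b_k$ would imply $\prod_k y_k<\prod_k b_k=n/d$, which is false. Thus $T/d\ge\sum_k b_k$.
\end{proof}

\section{Avoiding Empty Pools}\label{app:empty}

Suppose that every division must have at least two parts, all nonempty. This only restricts the algorithms, so the lower bounds remain valid. We show that $M_d(n,s)$ tests still suffice under the hypotheses of Theorem~\ref{thm:main} or~\ref{thm:exact}. The case $s=1$ is trivial, so let $s\ge2$.

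First we arrange that $a_s\ge3$ in Algorithm~\ref{alg}. If $d\ge2$, then $x\ge e$ by \eqref{eq:range}, whereas $b_2=\dots=b_s=2$ would give $x^s\le3\cdot2^{s-1}<e^s$. It therefore suffices to permute $a_2,\dots,a_s$. If $d=1$, all the $a_k$ may be permuted without changing \eqref{eq:li}. Should they all equal $2$, then $n=2^s$ and repeated halving creates no empty part.

Now, in stage $k$, divide a positive pool of size $v$ evenly into
\[
g=\min\bigl\{a_k,\lfloor v/2^{s-k}\rfloor\bigr\}
\]
parts. We claim that the sizes of the pools of stage $k$ lie in $I_k=[2^{s-k},\,a_{k+1}\cdots a_s]$. This is true for $k=0$. If $v\in I_{k-1}$, then $g\ge2$ and $v/g\ge2^{s-k}$. The inequality $v/g\le a_{k+1}\cdots a_s$ is clear if $g=a_k$, and also if $k=s$, since then $g=v$. In the remaining case,
\[
\frac vg<\frac{g+1}g\,2^{s-k}\le3\cdot2^{s-k-1}\le a_{k+1}\cdots a_s.
\]
The endpoints of $I_k$ are integers, so both roundings of $v/g$ lie in $I_k$, which proves the claim. Thus no part is empty and the last pools are single items. Since $g\le a_k$, the bound \eqref{eq:li} still holds.

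\end{document}
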